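# Greedy estimation of off-the-grid sparse spikes from a near-linear number of measurements: stationary points and the role of sliding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe all stationary points of the non-convex least-squares functional used to estimate $K$ separated spikes off the grid. Under a restricted isometry property for a Gaussian kernel, every stationary point is close to a sub-sum of the true spikes. The fitted spikes may outnumber the true ones, have any signs and be arbitrarily close to each other. We deduce that Sliding Continuous Orthogonal Matching Pursuit stably recovers every separated signal in $(1+\nu)K$ iterations, from a number of random measurements that is linear in $K$ up to logarithms. We also show that logarithmically many descents suffice, and that over-parametrization without any descent can miss a spike under the same hypotheses.

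**Keywords:** off-the-grid sparse recovery, orthogonal matching pursuit, over-parametrization, stationary points, restricted isometry property

## 1. Introduction

Let $\mathcal D\subset\mathbb R^d$ be compact and convex. We want to estimate a signed measure

$$x_0=\sum_{i=1}^K a_i\delta_{t_i},\qquad a_i\in\mathbb R\setminus\{0\},\quad t_i\in\mathcal D,\quad |t_i-t_l|\ge\epsilon\ \ (i\ne l),\tag{1}$$

from noisy linear measurements

$$y=Ax_0+e\in\mathbb C^m.\tag{2}$$

This model is used in localization microscopy, line spectral estimation and compressive clustering. Many practical algorithms work directly on the non-convex functional

$$g(b,s)=\frac12\Big\|y-A\sum_{j=1}^n b_j\delta_{s_j}\Big\|^2.\tag{3}$$

Continuous Orthogonal Matching Pursuit (COMP) repeatedly inserts the spike best correlated with the residual and refits the amplitudes. Sliding COMP [11, 13] also runs a descent on $g$ after each insertion.

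Bénard, Traonmilin, Aujol and Soubies [2] replace these costly descents by over-parametrization: they insert more than $K$ spikes and descend once. They prove that $K$ insertions localize the spikes if $A$ has a restricted isometry property (RIP) with constant $O(1/(\alpha K^2))$, where $\alpha$ is the ratio of the extreme amplitudes. This corresponds to about $K^6d$ random measurements, or $K^4d$ for known equal amplitudes. They ask whether the dependence on $K$ can be brought closer to the linear one known on a grid. They also leave open the noisy case and the convergence of the over-parametrized descent.

With a near-linear number of measurements, the RIP no longer guarantees that each insertion is correct. The descent may then start outside every known basin of attraction, and may create clusters of spikes with large amplitudes of opposite signs. We therefore do not follow its trajectory. We describe instead every point at which it can stop.

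### 1.1. Contributions

The algorithms are defined in Section 2. Our results are the following.

- In Section 3.2, we prove that every stationary point of $g$ is close to $\sum_{i\in I}a_i\delta_{t_i}$ for some set $I$. The required RIP constant and separation depend on $K$ only through a logarithm.
- In Section 3.3, we deduce that Sliding COMP reaches the noise level, up to a logarithmic factor, in $(1+\nu)K$ iterations, whatever descent method it uses. One descent every $K$ insertions is enough, at the cost of logarithmically many rounds. Without noise, a projection and a last descent give exact recovery.
- In Section 3.4, we verify the hypotheses for a near-linear number of weighted random Fourier measurements or Gaussian measurements. The guarantees hold for all signals simultaneously.
- In Section 4, we construct an operator satisfying the same hypotheses for which COMP without sliding misses a spike during $K\exp(c\sqrt{\ln K})$ iterations, although all amplitudes are equal.

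### 1.2. Related work

On a grid, Zhang [19] proved that $O(K)$ iterations of OMP suffice under a constant RIP. Theorem 3.2 is an off-the-grid counterpart, and Theorem 4.1 shows that the counterpart without sliding is false. Near-linear sampling off the grid is known for convex programs [14, 16].

For greedy methods, the closest result is due to Han, Huang, Wang and Zhang [10]. In dimension one, they prove that a specific sliding scheme recovers a fixed signal in $K$ steps from $K^2$ random Fourier samples, up to a logarithm. Their separation condition is weaker than ours by a logarithmic factor. They also show that OMP without sliding can fail when the ratio of amplitudes is large. Exact recovery without sliding holds for some non-smooth kernels [7]. Sliding Frank-Wolfe terminates under a non-degeneracy condition [6], with no bound on the number of steps.

The geometry of $g$ near the solution is studied for $n=K$ in [8, 17]. Logarajah, Knoblauch and Sharrock [12] exclude spurious local minima of over-parametrized kernel fitting for totally positive kernels. Their argument counts zeros and uses the exact kernel. Global convergence of particle methods for the regularized problem is known with dense initialization or random births [4, 5]. Local minima of the Gaussian mixture likelihood are classified in [3].

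Our proofs borrow several ideas. The gradient is tested against a motion towards the ground truth, as in [18, 20]. Harmonic approximation in a potential with many wells comes from semiclassical analysis [15]. The proof of Theorem 3.3 uses the standard estimate for orthogonal greedy algorithms [1].

## 2. Continuous Orthogonal Matching Pursuit, descent and projection: definitions

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|$ for the norms of $\mathbb C^m$ and $L^2$. All scalar products are real. The map $t\mapsto A\delta_t$ is assumed to be $C^2$.

### 2.1. Stationary points and descents

Amplitudes can diverge along a descent when two spikes collide. We therefore bound them by a number $M$, which may be much larger than the true amplitudes. Let $\Theta_n=[-M,M]^n\times\mathcal D^n$, and let $\eta>0$ be a precision.

**Definition 1 (Stationary point, descent).** A point $\theta=(b,s)\in\Theta_n$, or its measure $x=\sum_jb_j\delta_{s_j}$, is *stationary* if

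$$\langle\nabla g(\theta),\theta'-\theta\rangle\ge-(\eta M)^2\qquad\text{for all }\theta'\in\Theta_n.\tag{4}$$

A *descent* is any procedure that returns a stationary point and increases neither $g$ nor the number of spikes.

Local minima and saddle points are stationary, and so is the empty configuration $x=0$. Gradient descent with a small step, projected on $\Theta_n$, reaches (4) in finitely many iterations. Acceleration and merging of spikes are allowed, since only the output is constrained.

### 2.2. The algorithms

**Algorithm 1** (COMP with sliding period $\mathsf p$). Start from $x=0$. At iteration $k=1,2,\dots$:

1. Add a position that maximizes $|\langle y-Ax,A\delta_t\rangle|$ over $t\in\mathcal D$.
2. Minimize $g$ over all amplitudes in $[-M,M]$, with the positions fixed.
3. If $\mathsf p$ divides $k$, apply a descent.

The case $\mathsf p=1$ is Sliding COMP. The case $\mathsf p=\infty$ is the over-parametrized COMP of [2].

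To return to $K$ spikes, we use a projection $P$ based on the kernel $h$ defined below, in place of the merging heuristic of [2]. For $k=1,\dots,K$, choose $\hat t_k$ maximizing $|\int h(s,t)\,dx(s)|$ among the $t\in\mathcal D$ at distance at least $\epsilon/2$ from $\hat t_1,\dots,\hat t_{k-1}$. Set $\hat a_k=\int h(s,\hat t_k)\,dx(s)$ and $P(x)=(\hat a,\hat t)$.

## 3. Theoretical study of stationary points and of COMP with sliding

### 3.1. Definitions

We use the Gaussian kernel, with the unit of length chosen so that $h(s,t)=e^{-|s-t|^2/4}$. Put

$$\varphi(u)=\pi^{-d/4}e^{-|u|^2/2},\qquad\varphi_t=\varphi(\cdot-t),\qquad Gz=\varphi*z.$$

The kernel scalar product is $\langle z,w\rangle_h=\langle Gz,Gw\rangle$. Thus $\langle\delta_s,\delta_t\rangle_h=h(s,t)$ and

$$\|z\|_h^2=\pi^{-d/2}\int e^{-|\omega|^2}|\hat z(\omega)|^2\,d\omega.$$

Let $\delta'_{s,v}$ be the derivative of $s\mapsto\delta_s$ in the direction $v$. For $z=\sum_j(b_j\delta_{s_j}+\delta'_{s_j,v_j})$ with distinct $s_j$, let $\|z\|_*=\sum_j(|b_j|+|v_j|)$.

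**Definition 2 (RIP).** The operator $A$ has the $(N,\gamma,\eta)$-RIP if every such $z$ supported on at most $N$ points of $\mathcal D$ satisfies

$$\big|\,\|Az\|-\|z\|_h\,\big|\le\gamma\|z\|_h+\eta\|z\|_*.\tag{5}$$

Unlike the RIP of [2], this property covers supports that are not separated, because the iterates are not separated. In exchange, it allows a small additive error.

**Assumption 1.** Let $\nu,\eta\in(0,1/2]$ and $N>K$. With a sufficiently large absolute constant $C_0$, set

$$\Lambda=(2d/\nu)^{C_0}\sqrt{\ln(N/\eta)},\qquad\zeta=\Lambda\|e\|+\Lambda^2N\eta M.\tag{6}$$

We assume that

(i) $\epsilon\ge\Lambda$;

(ii) $A$ has the $(N,1/\Lambda,\eta)$-RIP;

(iii) $M\ge\Lambda(\|a\|_1+\|e\|)$ and $\Lambda^2N\eta\le1$.

The number $\zeta$ is the error level in our results. Its second term can be made polynomially small in $N$ while changing $\Lambda$ only by a constant factor.

For $I\subset\{1,\dots,K\}$, write $x_I=\sum_{i\in I}a_i\delta_{t_i}$ and $a_I=(a_i)_{i\in I}$. Let $a_{\min}=\min_i|a_i|$.

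### 3.2. Main theorem

**Theorem 3.1.** *Under Assumption 1, let $x$ be any stationary point with at most $N-K$ spikes. Then there is $I\subset\{1,\dots,K\}$ such that*

$$\|x-x_I\|_h\le\nu\big(|a_{I^c}|+\zeta\big).\tag{7}$$

*If moreover $\zeta\le a_{\min}$ and $\|y-Ax\|\le a_{\min}/2$, then $\|x-x_0\|_h\le\nu\zeta$.*

So a descent can fail in only one way, by leaving some spikes out. The error $x_0-x$ is then again close to a separated sparse signal, on which greedy insertion is efficient.

The second statement settles the behavior of the over-parametrized descent. It succeeds from any initialization with at most $N-K$ spikes and residual at most $a_{\min}/2$.

The mechanism is visible for one spike at the origin. Move each fitted spike with velocity $-2s_j$ and damp its amplitude at rate $|s_j|^2$. The measure then moves with velocity $-Lx$, where $L\delta_s=|s|^2\delta_s+\delta'_{s,2s}$. We have $Lx_0=0$ and

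$$GL\delta_s=(2u\cdot s-|s|^2)\varphi_s=(-\Delta+|u|^2-d)\,G\delta_s.\tag{8}$$

On the blurred signal, this motion acts as the harmonic oscillator, whatever the number and the signs of the spikes. That operator is nonnegative, has kernel $\mathbb R\varphi$ and has a spectral gap. Hence the motion decreases $\|x_0-x\|_h$ unless $x$ is a multiple of $x_0$.

Appendix A extends this to a potential with $K$ wells. Appendix B transfers the estimate through the RIP and shows that each spike is either fitted or left out.

### 3.3. Theorems for the greedy algorithms

**Theorem 3.2 (Sliding COMP).** *Under Assumption 1 with $N\ge3K$, the output $x$ of $\lfloor(1+\nu)K\rfloor$ iterations of Algorithm 1 with $\mathsf p=1$ satisfies $\|x-x_0\|_h\le2\zeta$.*

There is no condition on the ratio of amplitudes. The next result shows that almost all descents can be skipped, which was the aim of [2].

**Theorem 3.3 (Few descents).** *Let $Q=\lceil5\ln(1/\eta)\rceil$. Under Assumption 1 with $N\ge(Q+1)K$, the output $x$ of $QK$ iterations of Algorithm 1 with $\mathsf p=K$ satisfies $\|x-x_0\|_h\le2\zeta$. Only $Q$ descents are performed.*

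**Corollary 3.4 (Exact recovery).** *In either theorem, suppose that $e=0$ and normalize $a_{\min}=1$. Let $B\ge1$ bound the operator norms of the first two derivatives of $t\mapsto A\delta_t$ on $\mathcal D$. Suppose that $\zeta\le c(BKM)^{-2}$, with $c>0$ a small absolute constant. Then projected gradient descent on $\Theta_K$, started at $P(x)$ with a small enough fixed step, converges linearly to the parameters of $x_0$.*

The proofs are in Appendix C.

### 3.4. Number of measurements needed for the RIP

Below, $C_d$ denotes sufficiently large constants that depend only on $d$.

**Proposition 3.5.** *Let $\mathcal D\subset[-R,R]^d$ with $R\ge1$, let $N\ge2$ and let $\gamma,\eta\in(0,1/2]$. Each of the following operators has the $(N,\gamma,\eta)$-RIP and the stated bound on $B$, with probability at least $1-\eta$.*

*(i) Weighted Fourier measurements. Let $\ell=C_d\sqrt{\ln(1/\eta)}$, draw the $\omega_l$ independently and uniformly in $[-\ell,\ell]^d$, and set*

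$$(Az)_l=m^{-1/2}(2\ell)^{d/2}\pi^{-d/4}e^{-|\omega_l|^2/2}\,\hat z(\omega_l),\qquad m\ge C_d\gamma^{-2}N\ln^{d+4}(NR/\eta).$$

*Here $B\le C_d\ell^{d/2}$.*

*(ii) Gaussian measurements. Let the $\alpha_l$ be independent centered Gaussian fields with covariance $h$, and set*

$$(Az)_l=m^{-1/2}\langle z,\alpha_l\rangle,\qquad m\ge C\gamma^{-2}d^2N\ln(NR/\eta).$$

*Here $B\le(CR)^d$, and $C$ is absolute.*

For fixed $\nu$, Theorem 3.2 therefore needs $O_d(K\ln^{d+5}(KR/\eta))$ Fourier measurements, or $(2d)^{O(1)}K\ln^2(KR/\eta)$ Gaussian ones. Since $x_0$ has $K(d+1)$ parameters, the power of $K$ is optimal.

For exact recovery from Fourier measurements, one can take $M=\Lambda K\alpha$ and $\eta=(2K\alpha)^{-C_d}$. The separation is then $O_d(\sqrt{\ln(2K\alpha)})$ kernel widths. In fixed dimension, this is the order already imposed by the coherence hypothesis of [2, Theorem 3.3].

## 4. Failure of over-parametrization without sliding

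The descents between insertions cannot all be removed from Theorem 3.3.

**Theorem 4.1.** *Let $d=1$. There is $c>0$ such that the following holds for all large $K$, with $\Gamma=\exp(c\sqrt{\ln K})$, and for all $\epsilon,\eta>0$. There exist*

- *an interval $\mathcal D$ and an $\epsilon$-separated signal $x_0=\sum_{i=1}^K\delta_{t_i}$,*
- *an operator $A$ with the $(N,1/\Gamma,\eta)$-RIP for every $N$,*

*such that Algorithm 1 with $y=Ax_0$, $\mathsf p=\infty$ and any $M\in[K,\infty]$ selects no position within distance $\epsilon$ of $t_K$ during its first $K\Gamma$ iterations, for a suitable choice among ties.*

Take $\nu=1/2$, $\eta=K^{-3}$, $N=(Q+1)K$, $\epsilon=\Lambda$ and $M=\Lambda K$. For large $K$, this example satisfies Assumption 1, and $\zeta\to0$. Theorems 3.2 and 3.3 apply to it. Without sliding, an over-parametrization factor larger than every power of $\ln K$ still misses a spike.

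The reason is that refitting amplitudes alone leaves a residual that is poorly correlated with every single spike. A small perturbation of the operator can use this residual both to hide one spike and to attract the insertions elsewhere. The proof is in Appendix D.

## 5. Conclusion

Under a RIP available at near-linear sampling, the stationary points of the over-parametrized functional are approximate sub-sums of the signal. A descent thus makes the error sparse again. This gives near-optimal guarantees for Sliding COMP and for a variant with logarithmically many descents.

Some questions remain. Our proof uses the Gaussian kernel through (8), and we have not verified (5) for unweighted Fourier measurements. We do not know whether the logarithm in $\Lambda$ is necessary. Theorem 4.1 concerns a constructed operator and the unnormalized selection rule of [2]; it says nothing about random operators. Finally, we count insertions and descents, and do not bound the cost of maximizing the correlation.

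## A. Appendix: Proofs of technical results

We work under Assumption 1 and set

$$\lambda=(\nu/2d)^{C_0/3},\qquad\Omega=\lambda^{-1}\sqrt{\ln(N/\eta)},\qquad W=\Omega/\lambda.$$

Thus $\Lambda=W/\lambda$ and $W\ge\lambda^{-2}$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are at most $(2d)^{c}$, with $c$ absolute and independent of $C_0$. We take $C_0$ so large that the finitely many constants below satisfy $C\lambda^{1/8}\le\nu/100$.

**Lemma A.1 (Scalar products).** *Let $[z]=\|z\|_h+\Lambda\eta\|z\|_*$. If $z$ and $w$ are supported on a common set of at most $N$ points of $\mathcal D$, then*

$$\|Az\|\le2[z],\qquad|\langle Az,Aw\rangle-\langle z,w\rangle_h|\le6[z][w]/\Lambda.\tag{9}$$

*If $s_i$ and $s_i'$ are within distance $1$ of $t_i$, then*

$$\Big\langle\sum_i\beta_i\delta_{s_i},\sum_i\beta_i'\delta_{s_i'}\Big\rangle_h=\sum_i\beta_i\beta_i'h(s_i,s_i')+O(\lambda|\beta||\beta'|).\tag{10}$$

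*Proof.* The RIP reads $|\|Az\|-\|z\|_h|\le[z]/\Lambda$. Hence $|\|Az\|^2-\|z\|_h^2|\le3[z]^2/\Lambda$. Normalize $[z]=[w]=1$ and polarize to get (9). In (10), the off-diagonal kernel values are at most $e^{-(\Lambda-2)^2/4}\le\lambda/K$. □

We now define the potential $U$:

$$\psi_i(u)=e^{-|u-t_i|^2/W^2},\qquad U=W^2\prod_i(1-\psi_i),\qquad\Pi_i=\psi_i\prod_{l\ne i}(1-\psi_l).$$

Then

$$0\le U\le W^2,\qquad\nabla U(u)=2\sum_i\Pi_i(u)(u-t_i),\qquad\Pi_i\ge0,\qquad\sum_i\Pi_i\le1.\tag{11}$$

The last inequality follows by expanding $\prod_i(\psi_i+(1-\psi_i))$. Both $U$ and $\nabla U$ vanish at every $t_i$.

If $t_i$ is a nearest spike to $u$, put $\rho(u)=\min(W,|u-t_i|)$ and $V(u)=W^2(1-\psi_i(u))$. The function $\rho$ is $1$-Lipschitz, and $\rho^2/2\le V\le\rho^2$.

Call an entire function $\chi$, real on $\mathbb R^d$, *slow* if, for some constant $|\chi_\infty|\le1$,

$$|\chi(u+v)-\chi_\infty|\le C\sum_l\psi_l(u)^{1/2}\qquad(u\in\mathbb R^d,\ v\in\mathbb C^d,\ |v|\le W).$$

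A tilde denotes convolution with the standard Gaussian density.

**Lemma A.2 (The potential).**

*(i) If $t_i$ is nearest to $u$, then $\sum_{l\ne i}\psi_l(u)^{1/2}\le\lambda$.*

*(ii) The functions $1$, $U/W^2$, $\partial_kU/W$ and $\sum_i\beta_i\Pi_i$ with $|\beta_i|\le1$ are slow. Every slow $\chi$ satisfies $|\nabla^k\chi|,|\nabla^k\tilde\chi|\le C\,k!\,(d/W)^k$ on $\mathbb R^d$.*

*(iii) We have $\frac12\nabla^2\tilde U=\mathrm{Id}+O(\lambda+\rho^2/W^2)$ and $\tilde U-\Delta\tilde U=V-d+O(\lambda(1+\rho^2))$.*

*Proof.* (i) The other spikes are at distance at least $\Lambda/2$ from $u$. By a volume comparison, at most $(k+2)^d$ spikes are within distance $(k+1)\Lambda/2$. The sum is therefore at most $\sum_{k\ge1}(k+2)^de^{-k^2/(8\lambda^2)}\le\lambda$.

(ii) For complex $|v|\le2W$, the entire extension of $\psi_l$ satisfies $|\psi_l(u+v)|\le e^4\psi_l(u)^{1/2}$. With (i), this bounds the products defining $U/W^2-1$ and $\Pi_i$. Cauchy's estimate then handles $\partial_kU/W$. The derivative bounds are Cauchy's estimates on a polydisc of radius $W/\sqrt d$, summed in square over the $d^k$ entries of the tensor.

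(iii) By the same bounds, $U-W^2(1-\psi_i)$ is $O(\lambda W^2)$ on the complex ball of radius $W$ around $u$, and is $O(\lambda V)$ at $u$. Hence $U=V+O(\lambda\rho^2)$ and

$$\nabla^2U=2\psi_i\,\mathrm{Id}-4\psi_i\,(u-t_i)^{\otimes2}/W^2+O(\lambda)=2\,\mathrm{Id}+O(\lambda+\rho^2/W^2).$$

Since $|\nabla^3U|\le C/W$, Taylor's formula gives $\tilde U=U+\frac12\Delta U+O(1/W)$ and $\nabla^2\tilde U=\nabla^2U+O(1/W)$. Both claims follow. □

For a finitely supported measure $z$, let $z^\flat\in L^2$ have Fourier transform $\hat z\,1_{|\omega|\le\Omega}$.

**Lemma A.3 (Multiplication by a slow function).** *Let $\chi$ be slow and $F=Gz^\flat$. Then*

$$\|G(\chi z)-G(\chi z^\flat)\|_{H^1}\le\eta\|z\|_*,\qquad G(\chi z^\flat)=\sum_{k\ge0}\frac{\nabla^k\tilde\chi\cdot\nabla^kF}{k!},\tag{12}$$

*with convergence in $H^1$. In particular, $\|\chi z\|_h\le C\|z\|_h+\eta\|z\|_*$.*

*Proof.* Shift the contour by $W$ in the Fourier integral of $\chi-\chi_\infty$. This gives $\chi(u)=\int e^{i\xi\cdot u}d\mu(\xi)$, where $\mu$ is $\chi_\infty\delta_0$ plus a density bounded by $CKW^de^{-W|\xi|}$. Therefore

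$$S:=\int e^{W|\xi|/2}\,d|\mu|\le1+CK(4\sqrt d)^d.$$

The Fourier transform of $\chi(z-z^\flat)$ is $\int\hat z(\omega-\xi)1_{|\omega-\xi|>\Omega}\,d\mu(\xi)$. Its modulus is at most $S\|z\|_*$ everywhere, and at most $Se^{-W\Omega/4}\|z\|_*$ for $|\omega|\le\Omega/2$. Integrating its square against $\pi^{-d/2}(1+|\omega|^2)e^{-|\omega|^2}$ bounds the squared $H^1$ norm by

$$(1+d)2^{d/2}S^2e^{-\Omega^2/8}\|z\|_*^2\le\eta^2\|z\|_*^2.$$

The series follows from

$$e^{-|\xi+\omega|^2/2}=e^{-|\xi|^2/2}e^{-|\omega|^2/2}\sum_k\frac{(-\xi\cdot\omega)^k}{k!}.$$

Termwise integration is allowed because $\int e^{\Omega|\xi|}d|\mu|<\infty$. Since $\|\nabla^kF\|\le\Omega^k\|F\|$, the $k$-th term has $L^2$ norm at most $C(d\lambda)^k\|F\|$. The differentiated series converges in the same way. Finally, $\|F\|\le\|z\|_h$. □

Define $Lz=Uz-\operatorname{div}(z\nabla U)$, so that $L\delta_s=U(s)\delta_s+\delta'_{s,\nabla U(s)}$ and $Lx_0=0$. For $f\in\mathbb R^K$, let $z_f=\sum_if_i\delta_{t_i}$.

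**Proposition A.4 (Coercivity).** *Let $z$ be a finitely supported measure and let $Z\ge\|z\|_h+\Lambda^2\eta\|z\|_*$. There is $f\in\mathbb R^K$ with $|f|\le Z$ such that*

$$\langle z,Lz\rangle_h\ge\frac12\|z-z_f\|_h^2+\frac{\lambda}{W^2}\|Lz\|_h^2-C\lambda Z^2.\tag{13}$$

*Proof.* Let $F=Gz^\flat$ and $H=GLz^\flat$, and set

$$\mathcal E=\|\nabla F\|^2+\|\rho F\|^2+\|F\|^2,\qquad q=\int|\nabla F|^2+(V-d)F^2.$$

Since $V\ge\rho^2/2$, we have $\mathcal E\le2q+CZ^2$. Also $\mathcal E\le CW^2Z^2$.

**a) A weighted Bernstein inequality.** Fix a Schwartz function $\phi$ on $\mathbb R$ with $\hat\phi=1$ on $[-1,1]$. For the $l$-th basis vector $\mathrm e_l$,

$$\partial_lF(u)=\int\Omega^2\phi'(\Omega\tau)F(u-\tau \mathrm e_l)\,d\tau.$$

Use $\rho(u)\le\rho(u-\tau \mathrm e_l)+|\tau|$ and Minkowski's inequality to obtain $\|\rho\nabla F\|\le C(\Omega\|\rho F\|+\|F\|)$. Thus

$$\|\rho\nabla F\|^2/W^2\le C\lambda^2\mathcal E.\tag{14}$$

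**b) Reduction to $q$.** Apply (12) to $U/W^2$ and to each $\partial_lU/W$:

$$H=\tilde UF-\sum_{k\ge1}\frac{k}{(k+1)!}\nabla^{k+1}\tilde U\cdot\nabla^{k+1}F-\sum_{k\ge0}\frac1{k!}\nabla^k\Delta\tilde U\cdot\nabla^kF.$$

Lemma A.2 gives $|\tilde U|\le CW(1+\rho)$ and

$$\|\nabla^{k+1}\tilde U\cdot\nabla^{k+1}F\|\le CW(k+1)!\,(d\lambda)^k\|\nabla F\|,\qquad\|\nabla^k\Delta\tilde U\cdot\nabla^kF\|\le C(k+2)!\,(d\lambda)^k\|F\|.$$

Hence $\|H\|^2\le CW^2\mathcal E$. Now put

$$X_k=\int\nabla^{k+1}\tilde U\cdot(\nabla F\otimes\nabla^kF),\qquad Y_k=\int F\,\nabla^k\Delta\tilde U\cdot\nabla^kF.$$

Integration by parts gives $\int F\,\nabla^{k+1}\tilde U\cdot\nabla^{k+1}F=-X_k-Y_k$. Therefore

$$\langle F,H\rangle=\int\tilde UF^2+\sum_{k\ge0}\frac{kX_k-Y_k}{(k+1)!}.$$

For $k\ge1$, we have $|X_k|\le C(k+1)!\,(d\lambda)^{k-1}\mathcal E$ and $|Y_k|\le C(k+2)!\,(d\lambda)^k\mathcal E$. Keeping $Y_0$ and $X_1$, then using Lemma A.2(iii) and (14), we get

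$$\langle F,H\rangle=\int(\tilde U-\Delta\tilde U)F^2+\frac12\int\nabla^2\tilde U(\nabla F,\nabla F)+O(\lambda\mathcal E)=q+O(\lambda\mathcal E).$$

By (12), $\|Gz-F\|\le Z/\Lambda^2$ and $\|GLz-H\|\le C\lambda^2Z$. Since $\|H\|\le CW^2Z$, it follows that $\langle z,Lz\rangle_h=\langle F,H\rangle+O(\lambda Z^2)$. Also $\|Lz\|_h^2/W^2\le C(\mathcal E+Z^2)$. Using $\mathcal E\le2q+CZ^2$, we obtain

$$\langle z,Lz\rangle_h-\frac{\lambda}{W^2}\|Lz\|_h^2\ge(1-C\lambda)q-C\lambda Z^2.\tag{15}$$

**c) The spectral gap.** Choose nonnegative Lipschitz functions $J_0,\dots,J_K$ with $\sum_iJ_i^2=1$ and $\sum_i|\nabla J_i|^2\le C\lambda$. For $i\ge1$, take $J_i=1$ within distance $\lambda^{-1/2}$ of $t_i$ and $J_i=0$ beyond twice that distance. These $K$ supports are disjoint. The product rule gives

$$q\ge\sum_{i=0}^K\int\Big(|\nabla(J_iF)|^2+(V-d)(J_iF)^2\Big)-C\lambda\|F\|^2.$$

On the support of $J_0$, we have $V-d\ge1/(2\lambda)-d\ge2$. On the support of $J_i$, we have $V\ge|u-t_i|^2-C\lambda$.

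The operator $-\Delta+|u-t_i|^2-d$ has kernel $\mathbb R\varphi_{t_i}$, and its next eigenvalue is $2$. With $f_i=\langle F,J_i\varphi_{t_i}\rangle$, we conclude that

$$q\ge2(\|F\|^2-|f|^2)-C\lambda Z^2.$$

The functions $J_i\varphi_{t_i}$ are orthogonal and have norm at most $1$. Hence

$$\Big\|F-\sum_if_iJ_i\varphi_{t_i}\Big\|^2\le\|F\|^2-|f|^2,$$

and in particular $|f|\le Z$.

By Markov's inequality, $\|(1-J_i)\varphi_{t_i}\|^2\le d\lambda/2$. The cross products of these functions are at most $\lambda/K$. Thus $\|\sum_if_i(1-J_i)\varphi_{t_i}\|^2\le C\lambda Z^2$, and

$$\|z-z_f\|_h^2\le2(\|F\|^2-|f|^2)+C\lambda Z^2\le q+C\lambda Z^2.$$

Inserting this in (15) proves (13). □

## B. Appendix: Proof of Theorem 3.1

Let $x=\sum_jb_j\delta_{s_j}$ be stationary, and set

$$z=x_0-x,\qquad r=y-Ax=Az+e,\qquad p(t)=\langle r,A\delta_t\rangle,\qquad Z=\|z\|_h+\zeta.$$

Since $\|z\|_*\le NM$, Proposition A.4 applies and provides $f$. We have $[z]\le Z$, $\|e\|\le Z/\Lambda$, $\|r\|\le3Z$ and $\|y\|\le2M/\Lambda$.

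All test distributions $w$ below are supported on the $t_i$ and the $s_j$, which form at most $N$ points. So (9) gives

$$|\langle r,Aw\rangle-\langle z,w\rangle_h|\le8Z[w]/\Lambda.\tag{16}$$

**a) Consequences of stationarity.** We have $\partial_{b_j}g=-p(s_j)$ and $\nabla_{s_j}g=-b_j\nabla p(s_j)$. Varying only the amplitudes in (4) yields

$$M\sum_j|p(s_j)|\le\sum_jb_jp(s_j)+(\eta M)^2.$$

Since $|b_j|\le M$ and $\sum_jb_jp(s_j)=\langle r,y\rangle-\|r\|^2\le6ZM/\Lambda$, we get

$$\sum_j|p(s_j)|\le\lambda Z,\qquad\sum_j\big(|b_jp(s_j)|-b_jp(s_j)\big)\le(\eta M)^2.\tag{17}$$

By (11) and the convexity of $\mathcal D$, the points $s_j-\frac12\nabla U(s_j)$ belong to $\mathcal D$. Using them in (4) gives

$$\sum_jb_j\nabla p(s_j)\cdot\nabla U(s_j)\ge-2(\eta M)^2.$$

With $D=\sum_jU(s_j)|b_jp(s_j)|$, this and (17) imply

$$\langle r,ALx\rangle\ge D-(W^2+2)(\eta M)^2\ge D-\lambda Z^2.\tag{18}$$

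**b) The error is carried by the true positions.** We have $\|Lz\|_*\le CW^2NM$, so $[Lz]\le\|Lz\|_h+CWZ$. For $w=Lz$, the right side of (16) is therefore at most

$$8\lambda Z\,\|Lz\|_h/W+C\lambda Z^2\le\lambda\|Lz\|_h^2/W^2+C\lambda Z^2.$$

Now (13) gives $\langle r,ALz\rangle\ge\frac12\|z-z_f\|_h^2-C\lambda Z^2$. Since $Lz=-Lx$, adding (18) yields

$$D+\tfrac12\|z-z_f\|_h^2\le C\lambda Z^2.\tag{19}$$

In particular, whenever $[w]\le CZ$,

$$\langle r,Aw\rangle=\langle z_f,w\rangle_h+O(\sqrt\lambda\,Z^2).\tag{20}$$

It remains to show that the numbers $c_i=\min(|f_i|,|a_i-f_i|)$ are small. Let $\mathcal N$ be the set of $i$ for which some $s_{j(i)}$ lies within distance $1$ of $t_i$.

**c) Spikes in $\mathcal N$.** Take $w=\sum_{i\in\mathcal N}f_i\delta_{s_{j(i)}}$. Then $[w]\le CZ$, by (10) and $\Lambda\eta K\le1$. By (17), $|\langle r,Aw\rangle|\le\lambda Z^2$. By (10),

$$\langle z_f,w\rangle_h\ge e^{-1/4}\sum_{i\in\mathcal N}f_i^2-C\lambda Z^2.$$

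Hence (20) gives $\sum_{i\in\mathcal N}c_i^2\le C\sqrt\lambda\,Z^2$.

**d) Spikes outside $\mathcal N$.** Choose $|\beta_i|\le1$ such that $\beta_i(a_i-f_i)=c_i\operatorname{sign}f_i$. Let $\chi=\sum_{i\notin\mathcal N}\beta_i\Pi_i$ and $w=\chi x$.

For $i\notin\mathcal N$ and every $j$, we have $W^2(1-\psi_i(s_j))\ge1/2$, hence $\Pi_i(s_j)\le2\psi_i(s_j)U(s_j)$. Since $\sum_i\psi_i\le2$, we get $|\chi(s_j)|\le4U(s_j)$. So

$$|\langle r,Aw\rangle|\le4D\le C\lambda Z^2.$$

On the other hand, $\Pi_i(t_l)=0$ for $l\ne i$, and $\Pi_i(t_i)=1+O(\lambda)$. Therefore

$$w=\sum_{i\notin\mathcal N}(1+O(\lambda))\,c_i\operatorname{sign}(f_i)\,\delta_{t_i}-\chi(z-z_f).$$

By Lemma A.3 and (19), $\|\chi(z-z_f)\|_h\le C\sqrt\lambda\,Z$. Also $\|w\|_*\le NM$. Thus $[w]\le CZ$ and

$$\langle z_f,w\rangle_h=\sum_{i\notin\mathcal N}c_i|f_i|+O(\sqrt\lambda\,Z^2).$$

Since $c_i\le|f_i|$, (20) gives $\sum_{i\notin\mathcal N}c_i^2\le C\sqrt\lambda\,Z^2$.

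**e) Conclusion.** Let $I=\{i:|f_i|\le|a_i-f_i|\}$. The coefficients of $z_f-x_{I^c}$ have moduli $c_i$. Hence

$$\|x-x_I\|_h=\|z-x_{I^c}\|_h\le C\lambda^{1/4}Z.$$

Since $Z\le\|x-x_I\|_h+2|a_{I^c}|+\zeta$, we can absorb the first term:

$$\|x-x_I\|_h\le\kappa\,(|a_{I^c}|+\zeta),\qquad\kappa:=C\lambda^{1/4}\le\nu.\tag{21}$$

This proves (7).

For the last statement, note that by Lemma A.1 the Gram matrix of the $A\delta_{t_i}$ is $\mathrm{Id}+O(\lambda)$ in operator norm. By (5) and (21),

$$\|r-Ax_{I^c}\|\le2\|x-x_I\|_h+\eta NM+\|e\|\le3\kappa\,(|a_{I^c}|+\zeta).\tag{22}$$

If $I^c\ne\emptyset$ and $\zeta\le a_{\min}$, these two facts give $\|r\|\ge(1-C\kappa)|a_{I^c}|>a_{\min}/2$. So $I^c$ is empty under the stated hypotheses. □

## C. Appendix: Proofs for Sections 3.3 and 3.4

We first record three facts.

*Residual at a stationary point.* Suppose that $x$ is stationary with at most $N-K$ spikes, and that $E:=\|r\|^2>\zeta^2$. Then (22) and the Gram estimate give

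$$|a_{I^c}|^2=(1+O(\kappa))E,\qquad\|r-Ax_{I^c}\|\le C\kappa\sqrt E,\qquad\sum_{i\notin I}(p(t_i)-a_i)^2\le C\kappa^2E.\tag{23}$$

*Gain of an insertion.* At any iterate, let $\tau=\max_{\mathcal D}|p|$ be attained at the new position $s$. The amplitude $p(s)/\|A\delta_s\|^2$ is feasible, since its modulus is at most $2\|r\|\le2\|y\|\le M$. So the next squared residual satisfies

$$E'\le E-\tau^2/(1+\kappa).\tag{24}$$

*From residual to error.* If $x$ has at most $N-K$ spikes and $\|r\|\le\zeta$, then (5) gives $(1-1/\Lambda)\|x-x_0\|_h\le\zeta+\|e\|+\eta NM$. Hence $\|x-x_0\|_h\le2\zeta$. The residual never increases, so it suffices to show that it reaches $\zeta$.

*Proof of Theorem 3.2.* Order the amplitudes so that $|a_1|\le\dots\le|a_K|$. Let $\Phi:[0,\infty)\to[0,K]$ be piecewise linear, with $\Phi(a_1^2+\dots+a_l^2)=l$ for $0\le l\le K$, and constant afterwards.

Consider an iterate with $E>\zeta^2$. If $|a_i|\ge(1+\sqrt\kappa)\tau$, then $|a_i-p(t_i)|\ge\sqrt\kappa|a_i|/2$. By (23), the sum of $a_i^2$ over such $i\notin I$ is at most $C\kappa E$. Thus, for a fixed $\vartheta=1-C\kappa$,

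$$\sum_{i:\ |a_i|<(1+\sqrt\kappa)\tau}a_i^2\ge\vartheta E.$$

The slope of $\Phi$ on $[0,\vartheta E]$ is therefore at least $(1+\sqrt\kappa)^{-2}\tau^{-2}$. By (24),

$$\Phi(\vartheta E)-\Phi(\vartheta E')\ge\frac{\vartheta}{(1+\kappa)(1+\sqrt\kappa)^2}\ge\frac1{1+\nu}.$$

Let $n=\lfloor(1+\nu)K\rfloor$. If the residual exceeded $\zeta$ at iterates $0,\dots,n$, the total decrease of $\Phi$ would be at least $(n+1)/(1+\nu)>K$. This is impossible. □

*Proof of Theorem 3.3.* Consider a round of $K$ insertions that starts at a stationary $\bar x$, with residual $\bar r$ and $\bar E=\|\bar r\|^2>\zeta^2$. Let $I$ be the set associated with $\bar x$. Denote by $x^{(k)},r_k,E_k,\tau_k$ the quantities after $k$ insertions.

The measure $\bar x$ is feasible in each amplitude minimization, so $\langle r_k,A(\bar x-x^{(k)})\rangle\le0$. With (23),

$$E_k\le\langle r_k,\bar r\rangle\le\tau_k\sqrt K\,|a_{I^c}|+C\kappa\bar E.$$

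Suppose that $E_K>\frac23\bar E$. Then $\tau_k^2\ge(\frac49-C\kappa)\bar E/K$ for all $k<K$. By (24), $E_K\le(\frac59+C\kappa)\bar E$, a contradiction.

Each round therefore multiplies $E$ by at most $2/3$, until $E\le\zeta^2$. Finally, $(2/3)^{Q/2}\|y\|\le\eta\|y\|\le\zeta$. □

*Proof of Corollary 3.4.* Let $F(t)=\langle x,\delta_t\rangle_h$. If $t_i$ is nearest to $t$, then $|F(t)-a_ih(t,t_i)|\le3\zeta$.

Suppose that the previous choices of $P$ are within distance $1$ of distinct true spikes. The remaining true spikes are admissible, and $|F|\ge1-3\zeta$ there. An admissible point whose nearest spike has already been found has $|F|\le4\zeta$. So the nearest spike $t_i$ to the next choice $\hat t$ is new.

The inequality $|F(\hat t)|\ge|F(t_i)|$ gives $|a_i|(1-h(\hat t,t_i))\le6\zeta$. Hence $|\hat t-t_i|^2\le48\zeta$ and $|\hat a-a_i|\le9\zeta$. By induction, after relabeling, $|P(x)-\theta_0|^2\le50K\zeta$, where $\theta_0=(a,t)$.

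Let $\Psi(b,s)=A\sum_ib_i\delta_{s_i}$. Its first two derivatives on $\Theta_K$ are bounded by $B'=4BM\sqrt K$. We have $\|\beta\delta_t+\delta'_{t,v}\|_h^2=\beta^2+|v|^2/2$, and the normalized cross terms between distinct $t_i$ are at most $\lambda/K$. So (5) gives $\|D\Psi(\theta_0)w\|\ge|w|/2$ for all $w$.

Let $w=\theta-\theta_0$ with $|w|\le1/(20B')$. Both $\Psi(\theta)-\Psi(\theta_0)$ and $D\Psi(\theta)w$ are within $|w|/20$ of $D\Psi(\theta_0)w$. Hence

$$\langle\nabla g(\theta),w\rangle\ge|w|^2/8,\qquad|\nabla g(\theta)|\le B'^2|w|.$$

A projected step of size $\tau\le1/(8B'^4)$ thus multiplies $|w|^2$ by at most $1-\tau/8$. For small $c$, the point $P(x)$ lies in this ball. □

*Proof of Proposition 3.5.* (i) We use [9, Theorem 12.31]. Consider $N'$ orthonormal functions bounded by $1$ on a probability space, and $m\ge C\gamma^{-2}S\ln^4N'$ independent samples. With probability at least $1-N'^{-\ln^3N'}$, every combination of $S$ of these functions has its empirical squared norm within a factor $1\pm\gamma$ of its squared norm.

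Equip $[-\ell,\ell]^d$ with the uniform probability, and let $\Psi_z=(\ell/\pi)^{d/2}\widehat{Gz}$. Then $\|Az\|$ is the empirical norm of $\Psi_z$. Since $|\hat z(\omega)|\le(1+|\omega|)\|z\|_*$, the $L^2$ norm of $\Psi_z$ is within $\eta\|z\|_*/4$ of $\|z\|_h$. Poisson summation gives

$$\sum_{k\in\mathbb Z^d}\widehat{Gz}(\omega+2\ell k)=(\pi/\ell)^d\sum_{u\in(\pi/\ell)\mathbb Z^d}Gz(u)\,e^{-i\omega\cdot u}.$$

Discard the terms with $k\ne0$, and those with $u$ farther than $\ell$ from the support of $z$. Both are Gaussian tails of size $O_d(e^{-\ell^2/4}\|z\|_*)$. So $\Psi_z$ is uniformly within $\eta\|z\|_*/4$ of a trigonometric polynomial with $S\le C_dN\ell^{2d}$ terms.

These terms belong to a fixed orthonormal system, whose size $N'$ can be taken between $3/\eta$ and $(NR/\eta)^{C_d}$. The cited theorem and the triangle inequality give (5). The bound on $B$ follows by differentiation.

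(ii) Here $C$ is absolute. On $[-R,R]^d$, a smooth vector function satisfies $\sup\|f\|\le\sum_{\beta\in\{0,1\}^d}\int\|\partial^\beta f\|$. Apply this to the first and second derivatives of $A\delta_t$, and use $\mathbb E\|\partial^\beta A\delta_t\|^2=\|\partial^\beta\varphi\|^2$. We get $\mathbb EB\le Cd^2(4R)^d$. By Gaussian concentration, $B\le B_0:=(CR)^d$ with probability at least $1-\eta/2$.

Take a net of $\mathcal D$ with mesh $\eta/(8B_0)$ and logarithmic cardinality at most $Cd^2\ln(NR/\eta)$. For each support of $N$ net points, $A$ acts as a normalized Gaussian matrix on a space of dimension $k\le N(d+1)$. Its singular values lie in $1\pm(\sqrt{k/m}+\gamma/2)$, except with probability $2e^{-m\gamma^2/8}$ [9, Theorem 9.26].

A union bound gives (5) on the net, with no additive term. Moving a general support to the net changes $Az$ and $Gz$ by at most $\eta\|z\|_*/8$ each. □

## D. Appendix: Proof of Theorem 4.1

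In this appendix $d=1$, and $C$ denotes absolute constants.

**Lemma D.1.** *Let $S\subset\mathbb R$ be finite, with at most $q\ge1$ points in each interval of length $1$. If $\operatorname{dist}(t,S)\ge\varrho$ with $0<\varrho\le1$, then*

$$\operatorname{dist}(\varphi_t,\operatorname{span}\{\varphi_s:s\in S\})\ge\varrho^{4q}e^{-Cq^2}.$$

*Proof.* Translate so that $t=0$, and let $P(w)=\prod_{s\in S}(1-w^2/s^2)=\sum_kc_kw^k$. For complex $w$,

$$|P(w)|\le(1+|w|^2/\varrho^2)^{2q}\prod_{k\ge1}(1+|w|^2/k^2)^{2q}\le\varrho^{-4q}e^{11q|w|}.$$

The orthonormal Hermite functions satisfy $\langle H_k,\varphi_s\rangle=e^{-s^2/4}s^k/\sqrt{2^kk!}$. So $F=\sum_kc_k\sqrt{2^kk!}\,H_k$ is orthogonal to $\varphi_s$ for $s\in S$, and $\langle F,\varphi\rangle=1$. Finally,

$$\|F\|^2=\frac1{2\pi}\int_{\mathbb C}|P(w)|^2e^{-|w|^2/2}\,dw\le\varrho^{-8q}e^{Cq^2}.\qquad\square$$

*Proof of Theorem 4.1.* Put $\beta=\Gamma^{-2}$ and $\varrho=\beta/10$.

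**a) One spike.** On $L^2(\mathbb R)$, let $T_1v=v+\varrho\langle v,2u\varphi\rangle\varphi$. Then $T_1\varphi=\varphi$ and $\|T_1-\mathrm{Id}\|\le\beta$.

Run OMP on $\varphi$ with the atoms $T_1\varphi_s$, $s\in\mathbb R$. Denote the positions by $s_1,s_2,\dots$, the residuals by $r_0=\varphi,r_1,\dots$, and their maximal correlations by $\tau_0,\tau_1,\dots$. The first correlation is $(1+\varrho s)e^{-s^2/4}$, so $s_1\in[\varrho,2\varrho]$.

Suppose that $r_j\ne0$ and $\tau_j\ge\beta\|r_j\|$ for all $j<k$. Since $r_j$ is orthogonal to the atoms already selected, each of the first $k$ atoms is at distance at least $\beta$ from the span of its predecessors. The same holds for $\varphi_{s_1},\dots,\varphi_{s_k}$, with $\beta/2$ in place of $\beta$. This has two consequences.

- The positions are $\beta/2$-separated, because $\|\varphi_s-\varphi_{s'}\|\le|s-s'|$. Comparing with $s_1$ shows that all $|s_j|\ge\varrho$.
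- A unit interval contains at most $C\ln\Gamma$ positions. Indeed, if it contains $q$ of them, approximate $\varphi_s$ at the last one by Lagrange interpolation at the others. This gives $\beta/2\le\|\varphi^{(q-1)}\|/(q-1)!\le1/\sqrt{(q-1)!}$.

Lemma D.1 with $t=0$ now gives $\|r_k\|\ge e^{-C\ln^2\Gamma}=K^{-Cc^2}$. Applied with $t=s_j$ and the other positions, it bounds all amplitudes by $K^{Cc^2}$.

Meanwhile, $\|r_{j+1}\|^2\le(1-\beta^2/4)\|r_j\|^2$. This decay cannot continue indefinitely, so there is a first $k_*\ge1$ with $\tau_{k_*}<\beta\|r_{k_*}\|$. Set $\tau_*=\beta\|r_{k_*}\|$. Then

$$\tau_{k_*}<\tau_*<\tau_k\quad(k<k_*),\qquad\|r_{k_*}\|\ge K^{-Cc^2},\qquad\langle r_k,r_{k_*}\rangle=\|r_{k_*}\|^2\quad(k\le k_*).\tag{25}$$

**b) The operator.** Let $n=\lceil K\Gamma\rceil$. We work in the orthogonal sum of $K+n$ copies of $L^2(\mathbb R)$, and write $v^{[i]}$ for $v$ placed in copy $i$.

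Put $\mathbf r=\sum_{i<K}r_{k_*}^{[i]}$. For small $c$ and large $K$, we have $\|\mathbf r\|\ge\Gamma^2$, and the amplitudes in a) are at most $K$. Let $T_1'$ act as $T_1$ on the copies $i<K$ and as the identity on the others. Define

$$T_2v=v-\frac{\langle v,\mathbf r\rangle}{\|\mathbf r\|^2}\varphi^{[K]}+\frac{\tau_*}{\|\mathbf r\|^2}\Big(\sum_{i>K}\langle v,\varphi^{[i]}\rangle\Big)\mathbf r.$$

Then $\|T_2-\mathrm{Id}\|\le\Gamma^{-2}+\beta\sqrt{n/(K-1)}$. Hence $\|T_2T_1'-\mathrm{Id}\|\le1/\Gamma$ for large $K$.

Take a smooth $\chi\ge0$, equal to $1$ on $[-1/3,1/3]$ and supported in $[-2/3,2/3]$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)^2=1$. For a large $\ell>2\epsilon$, set $t_i=i\ell$, $\chi_i(s)=\chi(s/\ell-i)$ and $\mathcal D=[2\ell/3,(K+n+1/3)\ell]$. Define

$$A_0\delta_s=\sum_i\chi_i(s)\varphi_{s-t_i}^{[i]},\qquad A=T_2T_1'A_0.$$

The Gram kernel of $A_0$ differs from $h$ by $\frac12h(s,s')\sum_i(\chi_i(s)-\chi_i(s'))^2$. This difference, with its derivatives of order at most one in each variable, tends uniformly to zero as $\ell\to\infty$. So, for large $\ell$, $A$ has the $(N,1/\Gamma,\eta/2)$-RIP for every $N$.

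By (25), $\sum_{i\le K}\varphi^{[i]}$ has scalar product $\|\mathbf r\|^2$ with $\mathbf r$. The last spike therefore cancels, and

$$y=Ax_0=\sum_{i<K}\varphi^{[i]}.$$

**c) The run.** For $i<K$ and $j\le k_*$, we have $A\delta_{t_i+s_j}=(T_1\varphi_{s_j})^{[i]}$ when $\ell$ is large, since this vector is orthogonal to $\mathbf r$.

Suppose that the first $k_i\le k_*$ of these positions have been selected in each copy $i<K$. The residual is $\sum_{i<K}r_{k_i}^{[i]}$. By (25), its correlation with $A\delta_s$ is $\sum_i\chi_i(s)p_i(s-t_i)$, where

$$p_i(s)=\langle r_{k_i},T_1\varphi_s\rangle\ \ (i<K),\qquad p_K=0,\qquad p_i(s)=\tau_*e^{-s^2/4}\ \ (i>K).$$

These finitely many profiles vanish at infinity and do not depend on $\ell$. For large $\ell$, the correlation is thus below $\tau_*/2$ in modulus outside the intervals $|s-t_i|\le\ell/3$. By (25), COMP follows the run of a) in the copies $i<K$ until every $k_i$ equals $k_*$. The residual is then $\mathbf r$.

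Suppose next that the positions $t_i$, $i\in J$, have also been selected, where $J\subset\{K+1,\dots,K+n\}$. Their atoms are $\varphi^{[i]}+\tau_*\mathbf r/\|\mathbf r\|^2$. The residual is

$$\frac{\mathbf r-\tau_*\sum_{i\in J}\varphi^{[i]}}{1+|J|\tau_*^2/\|\mathbf r\|^2}.$$

Indeed, this vector is orthogonal to all selected atoms, and it differs from $\mathbf r$ by a combination of the new atoms with amplitudes at most $\tau_*\le1$.

Up to the common positive factor, the profiles are unchanged, except that $p_i=0$ for $i\in J$. Since $\tau_{k_*}<\tau_*$, COMP selects another $t_i$ with $i>K$. This continues for $n$ iterations. No selected position is within $\epsilon$ of $t_K$, and no amplitude exceeds $K$.

**d) Finitely many measurements.** Choose a finite-dimensional subspace that contains $y$ and the selected atoms, and that approximates the compact set $\{A\delta_s,\partial_sA\delta_s:s\in\mathcal D\}$ within $\eta/2$. Compose $A$ with the orthogonal projection on it. The residuals and their correlations are unchanged, and the new operator has the $(N,1/\Gamma,\eta)$-RIP for every $N$. □
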